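# An Arithmetic Criterion for Fast Identification of Linear Classifiers by a Quantized Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unicycle with finitely many speeds and turning angles observes exact or randomly flipped labels of an unknown line. It can stop, drive straight, turn on the spot and undo each turn. Let $T(k)$ be the number of steps it needs to find the slope and intercept to $k$ bits. We prove the following: (i) $T(k)$ is polynomially bounded if and only if the turning angles satisfy an explicit Diophantine condition involving Euler's totient; (ii) any one Diophantine turning angle gives $T(k)=O(k^2\log^5k)$, which is optimal up to logarithms for the vehicle simulated by Raghavan and Johansson; (iii) for one forward speed and one turning angle, the time needed to steer to $k$ bits has an explicit growth exponent, for every angle. The main tool is a density theorem for values of integer polynomials at a point of the unit circle that is not too close to a root of unity.

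## I. Introduction

### A. Motivation

When labels can be requested anywhere, a line can be learnt to $k$ bits from $O(k)$ labels; see [2] for the noisy case. In [3], the distance travelled between samples is also penalized. In [1], Raghavan and Johansson have the labels collected by an agent with known dynamics. They state convergence for exact labels, without a rate, and leave the noisy case open. Their simulated agent is a unicycle with a finite control set, which steers in increments of $0.01$ rad. Such an agent obtains a small displacement only when long steps nearly cancel.

In [4], density and discreteness of the reachable sets of quantized systems are studied. The closest quantitative work is by Drogin and Hernández [5], who relate words in planar isometries to the values $P(e^{i\alpha})$ of integer polynomials with $\deg P+\|P\|_1<n$. For Diophantine $\alpha$, they find such values at all scales and directions down to $\exp(-\Omega(\log^2n))$. They reach $\exp(-\Omega(n/\log^2n))$ when $\cos\alpha\in\mathbb Q\setminus\frac12\mathbb Z$, and conjecture $\exp(-\Omega(n))$ for generic $\alpha$. Neither their second result nor a statement about generic angles covers $\alpha=0.01$, for which $e^{i\alpha}$ is transcendental.

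### B. Problem Considered

We ask which finite control sets allow $k$ bits of the classifier to be identified in polynomially many steps. We also ask for the best rate that any policy can achieve with the vehicle of [1].

### C. Contributions

The results concern unicycles that can stop, drive straight, turn on the spot and undo each turn. They are collected in Theorem IV.4 and hold for both exact and noisy labels. Let $W$ be the set of turning angles and $\varphi$ Euler's totient. We prove that $T(k)\le k^{O(1)}$ if and only if, for some $A$,
$$\max_{w\in W}|e^{iqw}-1|\ge q^{-A\varphi(q)}\quad\text{for all }q\ge2. \tag{C}$$
For the vehicle of [1], we prove $T(k)=\Omega(k^2/\log^2k)$ and $T(k)=O(k^2\log^5k)$. For one forward speed and any one turning angle, we determine the steering exponent exactly and the identification exponent to within $1$.

The upper bounds rest on Theorem III.1. For every Diophantine angle, it improves the scale $\exp(-\Omega(\log^2n))$ of [5, Proposition 1.5] to $\exp(-\Omega(n/\log^5n))$. By counting, this is optimal up to the logarithms for approximating all points of the unit disc.

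The proof combines the canonical filtration of a lattice [6], the reverse Minkowski theorem [7] and Dobrowolski's bound [8]. Konyagin [9] used Dobrowolski's bound in a related way for powers modulo a prime.

### D. Outline

Section II gives the model. Section III contains the density theorem and the lower bounds. Section IV gives the algorithm and the main theorem. Section V contains examples, and Section VI lists what remains open. Throughout, $k$ is a sufficiently large integer, and $C$ denotes a constant that may change from line to line.

## II. Problem Formulation

### A. Deterministic Scenario

Write the position as $\zeta=x+iz$. Starting from $\zeta(0)=0$ and $\theta(0)=0$, the agent moves by
$$\theta(t+1)=\theta(t)+w(t),\qquad \zeta(t+1)=\zeta(t)+v(t)e^{i\theta(t+1)}.$$
The control $(v,w)$ lies in a finite set $\mathcal U=V\times W$. We always assume $\{0,1\}\subset V\subset[0,\infty)$, which fixes the unit of length, and $0\in W=-W$.

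The classifier is the line $z=\rho x+c$. The pair $(\rho,c)$ lies in a known bounded set $\Theta$ containing a nondegenerate closed rectangle $I'\times I$. Put $\pi_\rho(x+iz)=z-\rho x$. The label at time $t$ is $y(t)=\operatorname{sgn}(\pi_\rho\zeta(t)-c)$.

The *identification time* $T(k)$ is the least $m$ such that some $m$-step policy, possibly randomized, estimates both $\rho$ and $c$ within $2^{-k}$ with probability at least $2/3$, for every $(\rho,c)\in\Theta$.

A *maneuver* is a sequence of advances $(1,0)$ and turns $(0,w)$ whose total turn is zero. The *steering time* $L(k)$ is the least $\ell$ such that every point of the unit disc is within $2^{-k}$ of the displacement of a maneuver of length at most $\ell$. Either time may be infinite.

### B. Stochastic Scenario

The agent observes $y(t)\varepsilon(t)$, where the sign $\varepsilon(t)$ is drawn afresh at each step. Given the past, it equals $1$ with probability $p(\zeta(t))\ge p_0>1/2$. The function $p$ does not depend on the classifier. This includes exact labels and the model with noise-free discs in [1].

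An agent with exact labels can simulate this noise. We therefore prove lower bounds for exact labels and upper bounds for noisy ones. Outside Section III-A, constants may depend on $\mathcal U$, $\Theta$ and $p_0$.

### C. The Turning Angles

Put $\delta(q)=\max_{w\in W}|e^{iqw}-1|$. Let $r$ be the torsion-free rank of the group generated by the numbers $e^{iw}$, $w\in W$. Besides (C), we use a condition on a single angle $\alpha$: for some $A$,
$$|e^{i\alpha}-\omega|\ge e^{-A\varphi(q)}\quad\text{for all }q\ge1\text{ and all roots of unity }\omega\text{ of order }q. \tag{D}$$
An angle is *Diophantine* if these distances are $\Omega(q^{-b})$ for some $b$. Such angles satisfy (D), since $\varphi(q)\ge\sqrt{q/2}$.

For the vehicle $\mathcal U_\alpha=\{0,1\}\times\{0,\pm\alpha\}$, define
$$\kappa(\alpha)=\limsup_{q\to\infty}\frac{2\log(1/\delta(q))}{\varphi(q)\log q}\in[0,\infty].$$
For this vehicle, the displacement of any $\ell$ steps is also that of a maneuver of length at most $3\ell$. Restricting to maneuvers thus changes the steering time only by a constant factor.

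## III. Analysis of the Problem

### A. Values of Integer Polynomials

The determinant of a lattice is its covolume in its own span, with $\det\{0\}=1$. Let $M(D)$ be the Mahler measure of a polynomial $D$. It is multiplicative, and it satisfies $M(D)\le\|D\|_2$ and $\|D\|_1\le2^{\deg D}M(D)$. We use $q/\varphi(q)=O(\log\log q)$ and the following three results.

- **(F1)** [6] Sublattices $S,S'$ of a Euclidean lattice satisfy $\det(S+S')\det(S\cap S')\le\det S\det S'$.
- **(F2)** [7, Theorem 1.2] If every sublattice of a lattice $\Lambda$ of rank $n$ has determinant at least $1$, then $\sum_{u\in\Lambda}e^{-\pi t^2\|u\|^2}\le3/2$ for $t=10(\log n+2)$.
- **(F3)** [8], with Kronecker's theorem. There is an absolute $c_0>0$ with the following property. If $k\ge3$ and a nonzero $D\in\mathbb Z[X]$ has $\deg D\le k$ and $\log M(D)<c_0/\log^3k$, then $\pm D$ is a product of cyclotomic polynomials and a power of $X$.

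**Theorem III.1.** *There are absolute constants $C_0,k_0$ such that the following holds. Let $k\ge k_0$, $1\le G\le2^{k/2}$ and $\lambda=e^{i\alpha}$. Suppose that*
$$|\lambda-\omega|\ge G^{-\varphi(q)/2} \tag{1}$$
*for every root of unity $\omega$ whose order $q$ satisfies $\varphi(q)\le k$. Put $n_0=\lceil C_0(k\log^3k+1/|\sin\alpha|)\rceil$. Then for every $|\xi|\le1$ there is $P\in\mathbb Z[X]$, of degree less than $2n_0$ and with coefficients in $[0,G\log^2n_0]$, such that $|P(\lambda)-\xi|\le2^{-k}$.*

*Proof.* Take $C_0>\max(20,7/c_0)$. By (1), $|\sin\alpha|=|\lambda-1||\lambda+1|/2\ge1/(2G)$, so $2n_0<2^k$.

Evaluation at $\lambda$ maps real polynomials of degree less than $s$ to $\mathbb C=\mathbb R^2$. Its squared singular values are $\frac12(s\pm|\sum_{j<s}\lambda^{2j}|)$. The sum has modulus at most $1/|\sin\alpha|$, so both lie in $[s/4,s]$ when $s\ge n_0/2$. For such $s$ and any $\eta\in\mathbb C$, the least-norm solution of $Q(\lambda)=\eta$ therefore satisfies
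$$\|Q\|_2\le2|\eta|/\sqrt s,\qquad\|Q\|_\infty\le4|\eta|/s. \tag{2}$$

*Step 1: sublattices compatible with the shift.* Put $\epsilon=4^{-k}$ and $H=C_1G(\log\log k)^2\ge32$, where $C_1$ is a large absolute constant. Give $\mathbb R[X]$ the Euclidean norm
$$\|P\|^2=\|P\|_2^2+\epsilon^{-2}|P(\lambda)|^2.$$
Multiplication by $X$ is an isometry. Let $\Lambda_n$ be the lattice of integer polynomials of degree less than $n$, for $n_0\le n\le2n_0$.

For a sublattice $S$, let $\det_0S\ge1$ be its determinant for $\|\cdot\|_2$. Let $\sigma_1,\sigma_2$ be the singular values of evaluation on its span, again for $\|\cdot\|_2$. Then
$$\det S={\det}_0S\,\prod_{j=1}^2(1+\sigma_j^2/\epsilon^2)^{1/2}. \tag{3}$$
In particular, $\det\Lambda_n\le1+n/\epsilon^2\le32^k$.

Put $f(S)=\log\det S-\operatorname{rank}(S)\log H$. By (F1),
$$f(S+S')+f(S\cap S')\le f(S)+f(S').$$
Hence a sum of minimizers of $f$ among the sublattices of $\Lambda_n$ is a minimizer. Let $S_n$ be the largest one. It contains all integer points of its span.

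Let $S$ be $S_n$ or $XS_n$. No sublattice of $S$ has a smaller value of $f$, so
$$f(S+S_{n+1})\le f(S_{n+1})+f(S)-f(S\cap S_{n+1})\le f(S_{n+1}).$$
It follows that $S_n+XS_n\subset S_{n+1}$.

*Step 2: some $S_n$ consists of the multiples of one polynomial.* Put $d_n=n-\operatorname{rank}S_n$. Since $f(S_n)\le f(\Lambda_n)$,
$$H^{d_n}\det S_n\le\det\Lambda_n\le32^k. \tag{4}$$
Thus $d_n\le k$, and $S_n\ne\{0\}$. An element of top degree shows that $S_n+XS_n$ has larger rank than $S_n$, so $d_{n+1}\le d_n$. We can therefore fix $n\le n_0+k$ with $d_{n+1}=d_n$.

Write $d=d_n$, $s=n-d\ge n/2$ and $E=\mathbb QS_n$. Then $(E+XE)/E$ has dimension one. Put $E_j=\{P:P,XP,\dots,X^jP\in E\}$. The map $P\mapsto X^{j+1}P$ from $E_j$ to $(E+XE)/E$ has kernel $E_{j+1}$, so $E_{s-1}\ne\{0\}$.

Choose $D\in E_{s-1}$ with coprime integer coefficients. Then $D,XD,\dots,X^{s-1}D$ is a basis of $E$. By Gauss's lemma it is a basis of $S_n$. Also $\deg D\le d$.

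*Step 3: $d=0$.* For $\|\cdot\|_2$, each Gram–Schmidt vector of this basis is $DQ$ with $Q$ monic. Its norm is at least $M(DQ)\ge M(D)$. By (3) and (4), $M(D)^s\le32^k$, so $\log M(D)\le7/(C_0\log^3k)$. By (F3), $\pm D$ is a power of $X$ times cyclotomic polynomials $\Phi_q$ with $\varphi(q)\le k$.

The $(j+1)$-th nearest $q$-th root of unity to $\lambda$ is at distance at least $2j/q$. Writing $\varphi=\varphi(q)$ and using (1) for the nearest root of $\Phi_q$, we get
$$|\Phi_q(\lambda)|\ge G^{-\varphi/2}(\varphi-1)!\,(2/q)^{\varphi-1}\ge G^{-\varphi/2}\Big(\frac{\varphi}{eq}\Big)^{\varphi}.$$
Hence $|D(\lambda)|^{-2}\le(C_2G(\log\log k)^2)^d$ for an absolute $C_2$.

We have $\|DQ\|_2\le\|D\|_1\|Q\|_2\le2^d\|Q\|_2$. By (2), both singular values of evaluation on the span of $S_n$ are thus at least $\sqrt s\,|D(\lambda)|/2^{d+1}$. Now (3) and (4) give
$$H^d\le\frac{2n/\epsilon^2}{s|D(\lambda)|^2/(4^{d+1}\epsilon^2)}\le16\big(4C_2G(\log\log k)^2\big)^d.$$
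For $C_1>64C_2$ this forces $d=0$. So $\Lambda_n$ itself minimizes $f$.

*Step 4: rounding.* This step is a standard Gaussian argument going back to [10]. Let $S'$ be a primitive sublattice of rank $j$ of the dual lattice $\Lambda_n^*$. By Step 3,
$$\det S'=\frac{\det(\Lambda_n\cap S'^\perp)}{\det\Lambda_n}\ge H^{-j}.$$
So (F2) applies to $H\Lambda_n^*$. Put $\tau=10H(\log n+2)$, and for a real polynomial $R$ of degree less than $n$ put
$$F(R)=\sum_{P\in\Lambda_n}e^{-\pi\|P-R\|^2/\tau^2}.$$
By Poisson summation, $\tau^{-n}\det(\Lambda_n)F(R)\in[\frac12,\frac32]$ for all $R$.

Draw $P$ with probability proportional to its term in $F(R)$. For every $u$ in the span of $\Lambda_n$,
$$\mathbb E\,e^{2\pi\langle u,P-R\rangle/\tau^2}=e^{\pi\|u\|^2/\tau^2}\frac{F(R+u)}{F(R)}\le3e^{\pi\|u\|^2/\tau^2}.$$
Put $B=\tau\sqrt{\log n}$. By Markov's inequality, a linear functional of norm at most $1$ exceeds $B$ in absolute value at $P-R$ with probability at most $6n^{-\pi}$. Apply this to the $n$ coefficients and to the real and imaginary parts of $Q\mapsto Q(\lambda)/\epsilon$. A union bound gives $P\in\Lambda_n$ with
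$$\|P-R\|_\infty\le B,\qquad|P(\lambda)-R(\lambda)|\le2B\epsilon.$$

Finally take $R=2B\sum_{j<n}X^j+Q$, with $Q$ of least norm such that $R(\lambda)=\xi$. Then $|Q(\lambda)|\le5B/|\sin\alpha|$, and (2) gives $\|Q\|_\infty\le B$. The coefficients of $P$ thus lie in $[0,4B]$. For $k\ge k_0$ we have $4B\le G\log^2n_0$ and $2B\epsilon\le2^{-k}$. ∎

### B. Lower Bounds from Roots of Unity

Angles close to multiples of $2\pi/q$ keep the agent near a small set. Let $N_q(m)$ be the number of distinct sums of at most $m$ roots of unity of order dividing $q$.

**Lemma III.2.** *We have $N_q(m)\le(2m+1)^{\varphi(q)}$. Moreover, $N_q(m)\le(mq^{-1+o(1)})^{\varphi(q)}$ as $q\to\infty$, uniformly in $m\ge q$.*

*Proof.* Let $K$ be the $q$-th cyclotomic field and $\varphi=\varphi(q)$. Norm the $\varphi$-dimensional real space $K\otimes\mathbb R$ by the largest modulus of a conjugate. The sums have norm at most $m$, and distinct algebraic integers are at distance at least $1$. Comparing volumes gives the first bound.

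For the second, write a given sum as $\sum t_\omega\omega$ in $K\otimes\mathbb R$, with real $t_\omega\ge0$ and $\sum t_\omega$ minimal. A vertex solution of this linear program is supported on a basis $\mathcal A$ of roots of unity, and has $\sum t_\omega\le m$. The sum is determined by three pieces of data:

- The basis $\mathcal A$, with at most $\binom q\varphi\le(eq/\varphi)^\varphi$ choices.
- The integers $\lfloor t_\omega\rfloor$, with at most $\binom{m+\varphi}{\varphi}\le(2em/\varphi)^\varphi$ choices.
- An algebraic integer in the half-open parallelepiped spanned by $\mathcal A$. By Hadamard's inequality there are at most $\varphi^{\varphi/2}|\operatorname{disc}K|^{-1/2}$ choices.

Both $\varphi$ and $|\operatorname{disc}K|^{1/\varphi}=q\prod_{p\mid q}p^{-1/(p-1)}$ are $q^{1-o(1)}$, which gives the claim. ∎

**Proposition III.3.** *(a) If $T(k)\le k^{O(1)}$, then (C) holds.*

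*(b) For $\mathcal U_\alpha$ with $\kappa(\alpha)>0$, both $\limsup\frac{\log T(k)}{\log k}$ and $\limsup\frac{\log L(k)}{\log k}$ are at least $1+\kappa(\alpha)$.*

*Proof.* Suppose $q\ge2$ and $\delta(q)\le2^{-k}$. Rounding each turn to a multiple of $2\pi/q$ moves every position up to time $m$ by at most $Cm^22^{-k}$. Fix $\rho\in I'$, and let $\pi_\rho$ take $N$ values on all possible rounded positions. We claim that
$$\min(T(k),L(k))\le m\quad\Longrightarrow\quad2^k\le CNm^2. \tag{5}$$
Indeed, all values $\pi_\rho\zeta(t)$ lie in $N$ intervals of length $Cm^22^{-k}$. If the conclusion fails, they miss a closed subinterval of $I$ of length $3\cdot2^{-k}$. Its endpoints are intercepts that always give identical labels, so $T(k)>m$. The same intervals, enlarged by $C2^{-k}$, also fail to cover $[-1,1]$, so $L(k)>m$.

(a) If (C) fails, then for every large $A$ some $q\ge2$ has $\delta(q)<q^{-A\varphi(q)}$. Take $k=\lfloor A\varphi(q)\log_2q\rfloor$ and $m=T(k)$. Lemma III.2 gives $N\le(2m+1)^{|V|\varphi(q)}$. By (5), $k\le C\varphi(q)\log k$, with $C$ independent of $A$ and $q$. Thus $A\log q\le C(\log A+\log q)$, which is false for large $A$.

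(b) Let $0<a<b<\kappa(\alpha)$. Doubling an odd $q$ preserves $\varphi(q)$ and at most doubles $\delta(q)$. So infinitely many even $q$ satisfy $\delta(q)\le q^{-b\varphi(q)/2}$. For these, take
$$k=\lfloor\tfrac b2\varphi(q)\log_2q\rfloor=q^{1+o(1)},\qquad m=\lceil q^{1+a}\rceil.$$
Put $\omega=e^{2\pi i/q}$ and choose $\rho=\tan(2\pi j/q)\in I'$.

For a rounded position $\xi$, the value $\pi_\rho\xi$ is a fixed multiple of $\omega^{-j}\xi-\omega^j\bar\xi$. Since $q$ is even, this is a purely imaginary sum of at most $2m$ roots of unity of order dividing $q$. The map $(\eta,\eta')\mapsto\eta+\omega\eta'$ is injective on pairs of purely imaginary numbers. Hence
$$N\le N_q(4m)^{1/2}\le q^{(a+o(1))\varphi(q)/2}.$$
By (5), both times exceed $m=k^{1+a+o(1)}$ for large $q$. Now let $a$ tend to $\kappa(\alpha)$. ∎

### C. Lower Bounds from the Number of Scales

A second obstruction is that the agent must sample at many scales of distance from the line. Put $n=\lfloor k/3\rfloor$ and $\epsilon_j=5^{-j}|I|$. Given $m$ and $\ell\ge1$, let $\mathcal B_\rho$ be the set of $j\in\{0,\dots,n\}$ for which some trajectory has times $s,t\le m$ with
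$$|t-s|\le\ell,\qquad\epsilon_{j+2}\le|\pi_\rho(\zeta(t)-\zeta(s))|\le\epsilon_j.$$

**Lemma III.4.** *If $T(k)\le m$, then $n/10\le|\mathcal B_\rho|+2(m/\ell+1)$ for every $\rho\in I'$.*

*Proof.* Build a binary tree of closed intervals with root $I$, in which the children of an interval are its second and fourth fifths. The candidate intercepts are the midpoints of the $2^n$ intervals at depth $n$. They are more than $2^{1-k}$ apart. Fix the randomness of the policy so that it succeeds for at least $2/3$ of them.

Let $I_j(c)$ be the interval at depth $j$ containing the candidate $c$. The *depth* of time $t$ is the largest $j\le n$ with $u_t=\pi_\rho\zeta(t)\in I_j(c)$, or $-1$ if there is none. A *record* is a nonnegative depth exceeding all earlier ones. Encode $c$ by its set of records and, for each record $j<n$, one bit specifying the child $I_{j+1}(c)$.

This code determines a successful $c$. To decode it, simulate the policy while keeping track of $I_{j+1}(c)$, where $j$ is the current record, initially $-1$. If $u_t$ is outside that interval, its label is known. Otherwise $t$ sets the next record $j'$, and $u_t$ identifies $I_{j'}(c)$. If $j'=n$, this gives $c$. If not, the stored bit gives $I_{j'+1}(c)$, and hence the label. At the end of the simulation, the estimate identifies $c$.

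The number of codes with at most $n/10$ records is at most
$$\sum_{j\le n/10}\binom{n+1}j2^j\le10^{n/10}(1.2)^{n+1}=o(2^n).$$
So some run has more than $n/10$ distinct nonnegative depths.

Split this run into at most $m/\ell+1$ windows of at most $\ell$ consecutive times. If a window contains a depth $j\ge0$ and a depth at least $j+2$, the two values of $u$ differ by between $\epsilon_{j+2}$ and $\epsilon_j$. Then $j\in\mathcal B_\rho$. Each window therefore contributes at most two nonnegative depths outside $\mathcal B_\rho$. ∎

**Proposition III.5.** *If $r\ge1$, then $T(k)=\Omega\big(k\,(k/\log^2k)^{1/r}\big)$.*

*Proof.* We may assume $m=T(k)\le k^2$. Let $\ell\le k$, and let $\mathcal D$ be the set of positions reachable in at most $\ell$ steps. Every displacement over at most $\ell$ steps up to time $m$ is $\gamma\xi$, where $\xi\in\mathcal D$ and $\gamma$ is one of $O(k^{2r})$ headings.

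Choose $\rho$ uniformly in $I'$. For $\xi\ne0$,
$$\Pr(|\pi_\rho\xi|\le\eta)\le C\eta/|\xi|, \tag{6}$$
because either $|\operatorname{Re}\xi|\ge|\xi|/C$, or $|\pi_\rho\xi|\ge|\xi|/2$ for all $\rho\in I'$.

Any $\xi$ witnessing $j\in\mathcal B_\rho$ lies in a shell $\epsilon_{h+1}<|\xi|\le\epsilon_h$ with $-C\log k\le h\le j+a$, where $a$ is a constant integer. Let $Z_{hj}$ be a maximal $\epsilon_{j+a+1}$-separated subset of $\mathcal D$ in this shell. By (6),
$$\Pr(j\in\mathcal B_\rho)\le Ck^{2r}\sum_h|Z_{hj}|5^{h-j}.$$

Call $j$ *heavy* if this probability is at least $1/k$. For each heavy $j$, choose $h$ with $|Z_{hj}|\ge5^{j-h}k^{-C}$. Put $Y_j=Z_{hj}\cup\{0\}$ and $J_j=\{h,\dots,j+a+1\}$. The set $Y_j$ is $\epsilon_{j+a+1}$-separated and lies in the disc of radius $\epsilon_h$. Since also $|Y_j|\ge2$,
$$\log|Y_j|\ge|J_j|/(C\log k). \tag{7}$$

The intervals $J_j$ have distinct right endpoints. Greedy selection by length gives a disjoint subfamily whose total size is at least a third of the number of heavy indices.

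Form sums by choosing one point from each selected $Y_j$. These sums are distinct: if two choices first differ at $j$, that difference is at least $\epsilon_{j+a+1}$, while later terms contribute at most $2\sum_{h\ge j+a+2}\epsilon_h=\epsilon_{j+a+1}/2$.

Only $O(\ell^r)$ step vectors are available in the first $\ell$ steps. Each sum is an integer combination of them with coefficients in $[0,k\ell]$. Hence $\sum\log|Y_j|\le C\ell^r\log k$ over the selected $j$. By (7), at most $C\ell^r\log^2k$ indices are heavy, so $\mathbb E|\mathcal B_\rho|\le C\ell^r\log^2k+1$.

Take $\ell$ to be the integer part of a small constant times $(k/\log^2k)^{1/r}$. Then some $\rho$ has $|\mathcal B_\rho|\le n/20$, and Lemma III.4 gives $m=\Omega(k\ell)$. ∎

## IV. Algorithms

### A. Steering

We convert polynomials to motions as in [5, Lemma 3.5]. Suppose that a turn through $\alpha$ takes $\mu$ steps, and that $P=\sum a_jX^j$ has nonnegative integer coefficients. Advance $a_0$ times, turn through $\alpha$, advance $a_1$ times, and so on. Then undo the turns. This maneuver has
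$$\text{displacement }P(e^{i\alpha}),\qquad\text{length at most }P(1)+2\mu\deg P. \tag{8}$$
Under (C), no single element of $W$ need work at every accuracy. We therefore choose the angle as a function of $k$.

**Lemma IV.1.** *If (C) holds, then $L(k)\le k^{O(1)}$.*

*Proof.* By Theorem III.1 and (8), it suffices to reach, in $k^{O(1)}$ turns, a heading $\lambda$ satisfying (1) with $G=k^{O(1)}$. Recall that (1) also gives $1/|\sin\alpha|\le2G$. All orders occurring in (1) are at most $k^2$.

Put $s=|W|$ and $b=4s+3$. If some $e^{iw}$ is at distance at least $k^{-b}$ from all roots of unity of order at most $k^2$, take $\lambda=e^{iw}$.

Otherwise write $e^{iw}=\omega_we^{i\eta_w}$ for every $w$, where $\omega_w$ has order at most $k^2$ and $|\eta_w|\le2k^{-b}$. The $\omega_w$ generate a cyclic group of order $q\le k^{2s}$. Condition (C) forces $W$ to contain an irrational multiple of $\pi$, so $q\ge2$ for large $k$. It also gives $w_0$ with $q|\eta_{w_0}|\ge q^{-A\varphi(q)}$.

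Choose integers $0\le m_w<q$ such that $\omega=\prod\omega_w^{m_w}$ has order $q$. Put $\psi=\sum m_w\eta_w$. After adding $q$ to $m_{w_0}$ if necessary,
$$\tfrac12q^{-A\varphi(q)}\le|\psi|\le4sqk^{-b}\le1/(qk^2).$$
The heading $\lambda=\omega e^{i\psi}$ is reached in at most $2sq$ turns. Its distance from $\omega$ is at least $\frac14k^{-2sA\varphi(q)}$. Every other root of unity of order at most $k^2$ is at least $4/(qk^2)$ from $\omega$, and hence at least $k^{-2s-2}$ from $\lambda$. This gives (1). ∎

The agent of [1] works in a bounded region. This costs little extra time. The *radius* of a maneuver is its largest distance from its starting point.

**Lemma IV.2.** *If (C) holds, every $|\xi|\le1$ can be reached within $2^{-k}$ by a maneuver of radius at most $8$ and length at most $L(k)(\log k)^{O(1)}$.*

*Proof.* Let $\mathsf M[\mathsf M']$ be obtained by replacing each advance of $\mathsf M$ by $\mathsf M'$. The displacements multiply, and the length is at most the product of the lengths. If $\mathsf M'$ has displacement $g$, the radius is at most $|g|\operatorname{rad}\mathsf M+\operatorname{rad}\mathsf M'$.

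The headings are dense. Advancing, turning by nearly $\pi$, advancing and turning back gives a fixed maneuver with radius $1$ and displacement $0<|g_0|\le1/2$. Its $j$-fold iterate $\mathsf M_j$ has displacement $g_0^j$, radius at most $2$ and length at most $C^j$.

We first prove a crude bound. Put $\ell=L(k+1)$, take the least $j$ with $|g_0|^j\le1/\ell$, and put $N=\lceil|g_0|^{-j}\rceil$. Let $\mathsf M$, of length at most $\ell$, approximate $\xi/(Ng_0^j)$ within $2^{-k-1}$. Repeating $\mathsf M[\mathsf M_j]$ a total of $N$ times approximates $\xi$ within $2^{-k}$. The radius is at most $5$, and the length is $k^{O(1)}$ by Lemma IV.1.

Now put $\ell=L(k)$ and $h=\lceil\log_2\ell\rceil+2=O(\log k)$. Use the crude bound at accuracy $2^{-h}$ for the two targets $\xi$ and $2^{1-h}$. This gives maneuvers $\mathsf M'$ and $\mathsf M''$ of length $h^{O(1)}$. Their displacements $\xi'$ and $g$ satisfy $|\xi-\xi'|\le2^{-h}\le|g|\le1/\ell$.

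Let $\mathsf M$, of length at most $\ell$, approximate $(\xi-\xi')/g$ within $2^{-k}$. Then $\mathsf M'$ followed by $\mathsf M[\mathsf M'']$ has the required accuracy and length, and radius at most $2+1+5$. ∎

### B. Identification

The agent bisects on two vertical lines. Let $R\ge1$ bound $|c|$ and $|\rho+c|$ on $\Theta$. It moves between nominal waypoints by splitting the segment into $O(1)$ pieces of length at most $1$. Each piece is executed by a maneuver with error at most $4^{-k}$.

> **Algorithm 1: Identification with quantized controls**
>
> 1. For $x=0$ and then $x=1$, set $[a,b]\gets[-R,R]$ and perform steps 2 and 3.
> 2. Repeat the following $k+\lceil\log_2R\rceil+2$ times.
>    - Set $h\gets(a+b)/2$ and move to the waypoint $x+ih$.
>    - Wait for $\lceil k/(p_0-\frac12)^2\rceil$ steps and add up the observed labels.
>    - If the sum is positive, set $b\gets h$. Otherwise set $a\gets h$.
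> 3. Set $h_x\gets(a+b)/2$.
> 4. Return $\hat c=h_0$ and $\hat\rho=h_1-h_0$.

**Proposition IV.3.** *If $L(2k)<\infty$, Algorithm 1 takes $O(k(L(2k)+k))$ steps. Both estimates are within $2^{-k}$ with probability at least $1-2^{-k}$.*

*Proof.* There are $O(k)$ maneuvers and waits, which gives the running time. By the Azuma–Hoeffding inequality, a vote at a point off the line is wrong with probability at most $e^{-2k}$. So all such votes are right with probability at least $1-2^{-k}$.

The accumulated position error changes $\pi_\rho$ by at most $\eta=O(k4^{-k})$. On the event above, $\rho x+c$ always lies in $[a-\eta,b+\eta]$. Indeed, the update is correct if $|h-\rho x-c|>\eta$, and otherwise either update preserves this property. Each $h_x$ therefore has error at most $2^{-k-2}+\eta\le2^{-k-1}$. ∎

**Theorem IV.4.** *For the vehicles of Section II, the following hold in both scenarios.*

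*(i) $T(k)\le k^{O(1)}$ if and only if (C) holds.*

*(ii) If some $\alpha\in W$ satisfies (D), then $L(k)=O(k\log^5k)$ and $T(k)=O(k^2\log^5k)$. If also $r=1$, then $T(k)=\Omega(k^2/\log^2k)$.*

*(iii) For every real $\alpha$, the vehicle $\mathcal U_\alpha$ satisfies*
$$\limsup_{k\to\infty}\frac{\log L(k)}{\log k}=1+\kappa(\alpha),\qquad\max\{2,1+\kappa(\alpha)\}\le\limsup_{k\to\infty}\frac{\log T(k)}{\log k}\le2+\kappa(\alpha).$$

*Under (C), the upper bounds can be met within a bounded region independent of $k$, at the cost of a factor $(\log k)^{O(1)}$.*

*Proof.* Part (i) follows from Proposition III.3(a), Lemma IV.1 and Proposition IV.3.

For (ii), apply Theorem III.1 with constant $G$, followed by (8) and Proposition IV.3. The lower bound is Proposition III.5.

The lower bounds in (iii) follow from Propositions III.3(b) and III.5, together with the counting bound $L(k)=\Omega(k)$. For the upper bounds, let $\kappa(\alpha)<b<\infty$. Then $\alpha/\pi$ is irrational, and every root of unity $\omega$ of large order $q$ satisfies
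$$|e^{i\alpha}-\omega|\ge\delta(q)/q\ge q^{-b\varphi(q)/2}.$$
Since $\varphi(q)\le k$ implies $q\le k^{1+o(1)}$, condition (1) holds with $G=k^{b+o(1)}$. The finitely many small orders are covered because $G\to\infty$. Thus $L(k)\le k^{1+b+o(1)}$ and $T(k)\le k^{2+b+o(1)}$. Now let $b$ tend to $\kappa(\alpha)$.

The last assertion follows from Lemma IV.2. ∎

## V. Examples

*The vehicle of [1].* Its speeds are the multiples of $0.1$ m per step up to $2$ m. Its turns are the multiples of $0.01$ rad in $[-\pi/2,\pi/2]$, together with $\pm\pi/2$, so $r=1$. Mahler [11] proved that $|\pi-a/b|>b^{-42}$ for integers $a$ and $b\ge2$. Hence $0.01$ is Diophantine, and
$$\frac{k^2}{C\log^2k}\le T(k)\le Ck^2\log^5k.$$

Run Algorithm 1 repeatedly from the current position, doubling $k$ each time. By the Borel–Cantelli lemma, the error after $m$ steps is almost surely at most $\exp(-\sqrt m/\log^Cm)$ for all large $m$, even with noisy labels. Conversely, for a large enough $C$, no policy guarantees error $\exp(-C\sqrt m\log m)$ throughout $\Theta$ with probability $2/3$, even with exact labels.

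*Slow angles.* If the same vehicle steers in whole degrees, then $\delta(360)=0$ and $T$ is not polynomially bounded. Irrational angles can also fail, since $\{\alpha:\kappa(\alpha)=\infty\}$ is a dense $G_\delta$ set.

As in Erdős's argument for Liouville numbers, Baire's theorem gives $\alpha_1,\alpha_2$ in this set with $\alpha_1+\alpha_2=0.01$. Neither $\mathcal U_{\alpha_1}$ nor $\mathcal U_{\alpha_2}$ has polynomial identification time. A vehicle with both angles does, because its $\delta(q)$ is at least $\frac12|e^{iq/100}-1|$.

*Algebraic rotations.* Consider $\mathcal U_\alpha$, where $\lambda=e^{i\alpha}$ has a minimal polynomial of degree $d$ and Mahler measure $M>1$. Liouville's inequality states that $|P(\lambda)|\ge\|P\|_1^{-d}M^{-\deg P}$ for $P\in\mathbb Z[X]$ with $P(\lambda)\ne0$. Applied to $\Phi_q$, it gives (D).

It also shows that the set $\mathcal D$ in Proposition III.5 is $\sigma$-separated for $\sigma=(2\ell)^{-d}M^{-2\ell}$. Thus $|\mathcal D|\le(3\ell/\sigma)^2$. For $m\le k^3$ and $\ell=O(k)$, (6) gives $\Pr(j\in\mathcal B_\rho)\le k^CM^{6\ell}5^{-j}$, so
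$$\mathbb E|\mathcal B_\rho|\le6\ell\log_5M+O(\log k).$$
Lemma III.4 with $\ell=\lfloor n/(120\log_5M)\rfloor$ now gives
$$\liminf_{k\to\infty}T(k)/k^2\ge c_1/\log M$$
for an absolute $c_1>0$.

A bound $\limsup T(k)/k^2\le C$, with one constant for all angles satisfying (D), would therefore bound Salem numbers away from $1$. This is a case of Lehmer's problem. A link between Lehmer's problem and growth in affine groups was observed by Breuillard [12].

## VI. Conclusion and Future Work

Among the quantized unicycles of Section II, condition (C) characterizes those that identify a line in polynomially many steps. For the vehicle of [1], the optimal time is $k^2$ up to logarithmic factors, with or without label noise.

The exact identification exponent remains open for $0<\kappa(\alpha)<\infty$ and for rank $r\ge2$. We prove that short maneuvers exist, and they can be found by exhaustive search, but we give no efficient way to compute them. Algorithm 1 also differs from the greedy stochastic algorithm of [1], whose convergence is not settled here.
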